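# Optimal Depth for Matrix Completion under Weight Decay with Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep matrix factorization completes a partially observed $n\times n$ matrix by a product of $L$ matrices. Vanishing weight decay selects the interpolating product of least norm. When entries are sampled from an arbitrary distribution, the best known sample complexity bound is of order $n^{1+1/L}$, which suggests that every added layer helps. We study noiseless targets generated by a factorization of depth $K$ with bounded embeddings, and obtain four results. (a) At depth $L=K$, the worst-case risk from $N$ samples is $n^{1+1/(K+1)}/N$, up to one logarithmic factor. (b) No depth has a smaller exponent. (c) Every depth $L>K$ is polynomially worse: its exponent is at least $1+(L-1)/(LK-1)$, with equality for $L\le K+2$. (d) For bounded targets of rank $r$, about $r^{L/(L+1)}n^{1+1/(L+1)}$ samples suffice, which separates three layers from two. The lower bounds hold for every global minimizer, although the objective is nonconvex for $L\ge3$.

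## 1 Introduction

Matrix factorization with weight decay is a standard method for collaborative filtering. With two factors it amounts to nuclear norm minimization, and with $L$ factors it amounts to minimizing the Schatten quasi-norm of order $2/L$ [DKS21]. Deeper factorizations favor low rank more strongly, and they often complete matrices more accurately in experiments [ACHL19].

Real observations are imbalanced, since some users and items are sampled far more often than others. This changes the sample complexity by a polynomial factor [SS10]. For an arbitrary sampling distribution, the known bounds are of order $n^{3/2}$ at depth two [SS11] and $n^{1+1/L}$ at depth $L$ [LA24]. They hold uniformly over a ball of matrices, so they do not describe the particular matrix that weight decay selects. We know of no matching lower bound for that matrix at any depth $L\ge3$. We address the following questions.

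(a) How many samples does the minimum-norm factorization of depth $L$ need?

(b) Which depth is best for a given class of targets?

(c) Can additional layers increase the sample complexity?

We answer them for noiseless targets that are themselves factorizations of depth $K$. Our contributions are as follows. (i) We show that the norm of a minimizer cannot concentrate on a few rows or columns. For $L\le K$, and for low-rank targets, this improves the exponent from $1+1/L$ to $1+1/(L+1)$ (Theorem 3.1). (ii) We prove a lower bound with exponent $1+1/(K+1)$ for every depth, so depth $K$ is optimal (Theorem 3.2(a)). (iii) We prove that all larger depths are strictly worse, and we find the exact exponents for depths $K+1$ and $K+2$. For $K\ge3$, depth two is strictly worse as well (Corollary 3.3).

### 1.1 Notation

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $S_q(X)=\sum_l\sigma_l(X)^q$. The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. We write $X_I$ for the rows of $X$ indexed by $I$, and $\circ$ for the entrywise product. Throughout, $K,L\ge2$ are integers, $n\ge2$, and
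$$p:=2/L.$$
The positive constants $c,C$ depend only on $K$ and $L$ and may change between lines.

### 1.2 Organization

Section 2 introduces the model and reviews earlier work. Section 3 states the results and their limits. Section 4 contains the proofs.

## 2 Preliminaries

Let $M\in[-1,1]^{n\times n}$ be an unknown matrix and $\mathcal D$ an arbitrary distribution on $[n]^2$. We draw $N$ independent positions from $\mathcal D$ and observe $M$ on the resulting set $\Omega$. The risk of a matrix $X$ is
$$\mathcal R(X)=\mathbb E_{(i,j)\sim\mathcal D}\big(\operatorname{clip}(X_{ij})-M_{ij}\big)^2,$$
where clip is the projection onto $[-1,1]$.

### 2.1 Deep matrix factorization

The learner writes $X=W_1\cdots W_L$ with $n\times n$ factors. Among the factorizations that fit the observations, it chooses one of least total squared norm. It is known that
$$\min_{W_1\cdots W_L=X}\ \frac1L\sum_{l=1}^L\|W_l\|_F^2=S_p(X);$$
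see [DKS21, LA24]. We therefore study the program
$$\min_X\ S_p(X)\quad\text{subject to}\quad X_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega. \tag{DMF}$$
A *minimizer* always means a global minimizer of (DMF). One exists because the objective is continuous and coercive.

### 2.2 Matrix completion

**Uniform sampling.** The theory of exact recovery by nuclear norm minimization begins with [CR09]. Order-optimal sample bounds were recently obtained in [Har26, YCT+26]. These results require uniform sampling.

**Arbitrary sampling at depth two.** Salakhutdinov and Srebro [SS10] gave a noisy example with a small, heavily sampled block, on which the nuclear norm needs about $n^{4/3}$ samples. Shamir and Shalev-Shwartz [SS11] proved an upper bound of order $n^{3/2}$. Hazan, Kale and Shalev-Shwartz [HKS12] showed that this is tight for learning all bounded matrices of nuclear norm $O(n)$. Other regularizers attain nearly linear sample complexity, including the max-norm [SrS05] and a smoothed weighted nuclear norm [FSSS11].

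**Arbitrary sampling at larger depth.** The closest work is by Ledent and Alves [LA24]. They prove the distribution-free bound $\widetilde O(r^{1-1/L}n^{1+1/L})$ for a Schatten ball that contains the bounded matrices of rank $r$. Their guarantee allows noise and applies throughout the ball. Ours is for noiseless data and uses the optimality of the solution.

**Related techniques.** Our upper bound multiplies a bound on individual row vectors by a bound on their total squared norm, as in the decompositions of [HKS12]. It encodes the vectors by hyperplane sketches [Cha02]. Hong and Ling [HL23] average over a symmetry group to identify the minimizer of a nuclear norm problem with imbalanced blocks. We average over the group that produces block pinching [Bha00]. For $p<1$ this averaging loses a polynomial factor, and our instances are built so that the loss is attained almost exactly.

## 3 Main results

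We first define the targets.

**Definition 3.1 (Targets of depth $K$).** The class $\mathcal M_K$ consists of the $n\times n$ matrices
$$M=A\,W_2\cdots W_{K-1}B^\top,$$
where every row of $A$ and $B$ has norm at most one and $\|W_l\|_F\le1$. The inner dimensions are arbitrary.

Thus $\mathcal M_2$ is the unit ball of the max-norm, and $\mathcal M_3$ consists of Hilbert–Schmidt bilinear forms in bounded embeddings. The classes are nested, $\mathcal M_2\supseteq\mathcal M_3\supseteq\cdots$, and larger $K$ means faster spectral decay.

**Theorem 3.1 (Upper bounds).** Let $\mathcal D$ be arbitrary and $N\ge n$. In each of the following cases, with probability at least $1-1/n$, every minimizer $X$ satisfies the stated bound.

(a) **(Depth at most $K$)** If $M\in\mathcal M_K$ and $L\le K$, then
$$\mathcal R(X)\le C\,\frac{n^{1+\frac1{L+1}}\log n}{N}.$$

(b) **(Depth above $K$)** If $M\in\mathcal M_K$ and $K<L\le K+2$, then
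$$\mathcal R(X)\le C\left(\frac{n^{1+\frac{L-1}{LK-1}}}{N}\right)^{\frac{LK-1}{L^2-1}}\log^4n.$$

(c) **(Low-rank targets)** If $M\in[-1,1]^{n\times n}$ has rank at most $r$, where $r\ge1$, then
$$\mathcal R(X)\le C\,\frac{r^{\frac L{L+1}}\,n^{1+\frac1{L+1}}\log n}{N}.$$

For noiseless data, part (c) replaces the quantity $rn(n/r)^{1/L}$ of [LA24] by $rn(n/r)^{1/(L+1)}$. The next theorem gives the lower bounds.

**Theorem 3.2 (Lower bounds).** Let $L$ and $a$ be as in one of the following cases.

(a) **(Every depth)** $L\ge2$ and $a=1+\frac1{K+1}$.

(b) **(Excess depth)** $L>K$ and $a=1+\frac{L-1}{LK-1}$.

(c) **(Depth two)** $L=2$ and $a=\frac43$.

For all $n,N\ge C$, there are $M\in\mathcal M_K$ and $\mathcal D$ such that, with probability at least $1-1/n$, every minimizer satisfies
$$\mathcal R(X)\ge c\min\left\{\frac1{\log n},\ \frac{n^a}{N}\right\}.$$
In case (c), $M$ has rank two.

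For $L=K$, the two theorems determine the worst-case risk within a factor $O(\log n)$. Their parts (c) also separate depths two and three on targets of rank two, where the exponents are $4/3$ and at most $5/4$. The bound of [LA24] at depth three has exponent $4/3$ and does not give this separation.

To compare all depths, we introduce the *critical exponent* $\kappa(L,K)$. It is the infimum of the $a>0$ for which, with $N=\lceil n^a\rceil$, the expected risk is $O(n^{-\varepsilon})$ for some $\varepsilon>0$. The bound must hold uniformly over $M\in\mathcal M_K$, over $\mathcal D$, and over the choice of minimizer.

**Corollary 3.3 (Optimal depth).** For every $K\ge2$,
$$\min_{L\ge2}\kappa(L,K)=\kappa(K,K)=1+\frac1{K+1},\qquad \kappa(2,K)=\frac43.$$
For every $L>K$,
$$\kappa(L,K)\ge1+\frac{L-1}{LK-1}>\kappa(K,K),$$
and the first inequality is an equality when $L\le K+2$.

For example, depth three is the unique optimal depth for $\mathcal M_3$:

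| $L$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $\kappa(L,3)$ | $4/3$ | $5/4$ | $14/11$ | $9/7$ | $\ge22/17$ |

Two mechanisms produce the lower bounds. First, many disjoint observed blocks force the solution to contain a latent space of polynomial dimension. Each block can rotate in that space at no cost, and these rotations memorize the observations in a few heavily sampled rows. Second, excess depth makes new singular directions expensive. A small component of the target is then fitted by amplifying existing directions, which corrupts other predictions.

We close with the limits of the results. The lower bounds concern (DMF) and are not information-theoretic, since $\mathcal M_K$ lies in the max-norm ball. They show that the risk stays above $c/\log n$ below the threshold, not above a constant. We do not analyze optimization dynamics or tuned positive weight decay. For $3\le L<K$, we only place $\kappa(L,K)$ between $1+1/(K+1)$ and $1+1/(L+1)$, so these depths may tie with depth $K$. The exact exponent for $L>K+2$ remains open, as does the sharpness of Theorem 3.1(c) for $L\ge3$.

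## 4 Proof

### 4.1 Basic facts and optimality condition

We use four standard facts.

- **(F1)** For real or complex matrices, $S_p(X+Y)\le S_p(X)+S_p(Y)$, because $p\le1$ [McC67].
- **(F2)** Multiplying by a contraction, or passing to a submatrix, does not increase any singular value.
- **(F3)** If $\operatorname{rank}X\le d$ and $q\ge p$, then $S_p(X)\le d^{1-p/q}S_q(X)^{p/q}$.
- **(F4)** $S_{2/j}(W_1\cdots W_j)\le\prod_l\|W_l\|_F^{2/j}$, by Hölder's inequality for singular values.

By (F4), an $n_1\times n_2$ submatrix $M'$ of $M\in\mathcal M_K$ has $S_{2/K}(M')\le(n_1n_2)^{1/K}$. Hence (F3) gives
$$S_p(M')\le\operatorname{rank}(M')^{1-K/L}(n_1n_2)^{1/L}\qquad\text{for }L\ge K. \tag{4.1}$$

Let $X=U\Sigma V^\top$ be a compact SVD. The *load* of row $i$ is $w_i=\sum_l\sigma_l^pU_{il}^2$. The row loads sum to $S_p(X)$. Column loads are defined in the same way from $V$.

**Lemma 4.1 (Optimality condition).** Every minimizer $X$ satisfies $\sum_{i\in I}w_i\le L\,S_p(M_I)$ for every set $I$ of rows. The same holds for columns.

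*Proof.* Replacing the rows $X_I$ by $M_I$ preserves feasibility. By (F1),
$$S_p(X)\le S_p(X_{I^c})+S_p(M_I).$$
Put $z_l=\sum_{i\in I}U_{il}^2$. The nonzero squared singular values of $X_{I^c}$ are the nonzero eigenvalues of $\Sigma U_{I^c}^\top U_{I^c}\Sigma$. This matrix has diagonal entries $\sigma_l^2(1-z_l)$. Its eigenvalues majorize its diagonal and $x^{p/2}$ is concave, so
$$S_p(X_{I^c})\le\sum_l\sigma_l^p(1-z_l)^{1/L}\le S_p(X)-\frac1L\sum_l\sigma_l^pz_l.$$
The last sum equals $\sum_{i\in I}w_i$. Combining the two displays proves the claim. ∎

**Lemma 4.2 (Averaging).** If $X$ is an $m\times m$ block matrix with diagonal blocks $T_1,\dots,T_m$, possibly rectangular, then
$$S_p(X)\ge m^{p-1}\sum_bS_p(T_b).$$

*Proof.* Let $z$ be a primitive $m$-th root of unity. Obtain $X^{(u)}$ by multiplying block $(b,b')$ of $X$ by $z^{u(b-b')}$. This preserves the singular values. The average of $X^{(0)},\dots,X^{(m-1)}$ is the block diagonal part of $X$. By (F1), $\sum_bS_p(T_b)\le m\cdot m^{-p}S_p(X)$. ∎

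### 4.2 Proof of Theorem 3.1

For real $r\ge1$, put $\Lambda=r^{1-1/L}n^{2/L}$. We call $X$ *$r$-spread* if $S_p(X)\le\Lambda$ and, for every $s\le\lceil N/n\rceil$, any $s$ rows or any $s$ columns have total load at most $L\Lambda(s/n)^{1/L}$.

**Proposition 4.3.** Let $k_0=r^{L/(L+1)}n^{1/(L+1)}$. With probability at least $1-1/n$, every $r$-spread matrix $X$ that agrees with $M$ on $\Omega$ satisfies $\mathcal R(X)\le Cnk_0\log n/N$.

*Proof.* Put $t_*=nk_0/N$. Since $\mathcal R\le4$, we may assume $t_*\le1$. Fix $t\in[t_*,1]$. We claim that for each $r$-spread $X$, there is a set $F$ with
$$\{(i,j):|X_{ij}-M_{ij}|>t\}\subseteq F\subseteq\{(i,j):X_{ij}\ne M_{ij}\} \tag{4.2}$$
that can be described, given $M$, by $Cnk_0t^{-3/2}\log n$ bits.

**Heavy rows and columns.** Let $s=\lceil k_0/t\rceil$, so $s\le\lceil N/n\rceil$. If $s\ge n$, we list $F$ using $n^2\le sn$ bits. Otherwise, call the $s$ rows and the $s$ columns of largest load *heavy*, and the others *light*. Record which ones are heavy. For each entry in a heavy row or column, record whether its error exceeds $t$, and put it in $F$ if so. This takes $O(sn)$ bits.

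**Light rows and columns.** Write
$$X_{ij}=\sum_{l\le s}(\sqrt{\sigma_l}U_{il})(\sqrt{\sigma_l}V_{jl})+\langle u_i,v_j\rangle, \tag{4.3}$$
where $u_i=(\sqrt{\sigma_l}U_{il})_{l>s}$ and $v_j=(\sqrt{\sigma_l}V_{jl})_{l>s}$. For $l>s$ we have $\sigma_l^p\le\Lambda/s$. Hence $\sigma_l\le\theta\sigma_l^p$ with $\theta=(\Lambda/s)^{(L-2)/2}$, and $\|u_i\|^2\le\theta w_i$. It follows that
$$\sum_i\|u_i\|^2\le\theta\Lambda,\qquad \|u_i\|^2\le\tau:=\frac{L\theta\Lambda}{s}\Big(\frac sn\Big)^{1/L}\quad\text{for light }i.$$
The same bounds hold for the $v_j$. Since $k_0^{L-1/L}=r^{L-1}n^{1-1/L}$ and $L-1-1/L\ge1/2$,
$$\tau\theta\Lambda=L\,r^{L-1}n^{2-1/L}s^{-(L-1-1/L)}\le Lnk_0t^{1/2}. \tag{4.4}$$

Take independent standard Gaussian vectors $g_1,g_2,\dots$. A light row $i$ records the signs of $\langle g_h,u_i\rangle$ for
$$h\le1+\lfloor32\pi^2\tau\|u_i\|^2t^{-2}\log n\rfloor.$$
Light columns do the same with $v_j$. A light pair $(i,j)$ then has at least $32\pi^2\|u_i\|^2\|v_j\|^2t^{-2}\log n$ indices $h$ in common.

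If both vectors are nonzero, their signs at a given index disagree with probability $\phi/\pi$, where $\phi$ is the angle between them. Let $\hat\phi$ be $\pi$ times the observed fraction of disagreements. By Hoeffding's inequality,
$$\big|\,\|u_i\|\|v_j\|\cos\hat\phi-\langle u_i,v_j\rangle\big|\le t/4$$
except with probability $2n^{-4}$. The inequality is trivial if either vector is zero. Some choice of the $g_h$ therefore works for all light pairs, and the $g_h$ need not be recorded. By (4.4), the sign strings and their delimiters take $O(nk_0t^{-3/2}\log n)$ bits.

We also record $\|u_i\|$, $\|v_j\|$ and the factors in the first sum of (4.3). Since $s<n$ implies $r<n$, these numbers have magnitude at most $\sqrt{\sigma_1}\le\Lambda^{L/4}\le n^L$. Rounding them toward zero to multiples of $t/(8n^{L+1})$ changes the estimate of $X_{ij}$ by at most $t/4$. This takes $O(sn\log(n/t))$ bits, which is within the claimed total.

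The record now determines each light entry within $t/2$. Put such an entry in $F$ when its estimate differs from $M_{ij}$ by more than $t/2$. Then (4.2) holds, and the claim is proved.

**Union bound.** If $X$ agrees with $M$ on $\Omega$, then $F\cap\Omega=\emptyset$. A fixed set of mass $x$ misses the sample with probability at most $e^{-Nx}$. Hence, except with probability $t/(2n)$, every $r$-spread interpolant satisfies
$$\mathcal D\{|X-M|>t\}\le Ct_*t^{-3/2}\log n.$$
Apply this to all $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge t_*$. The failure probabilities sum to at most $1/n$. The clipped squared error is at most $\min\{4,(X_{ij}-M_{ij})^2\}$, so
$$\mathcal R(X)\le4t_*^2+\sum_t4t^2\,\mathcal D\{|X-M|>t\}\le Ct_*\log n.\qquad∎$$

For $L>K$, the target itself may be expensive, so we need a cheaper feasible matrix.

**Lemma 4.4.** Let $M\in\mathcal M_K$, $K<L\le K+2$, and $|\Omega|\le kn$ with $k\ge1$. Some matrix $X$ that agrees with $M$ on $\Omega$ has
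$$S_p(X)\le Ck^{1-K/L}n^{2/L}\log^2n.$$

*Proof.* Let $C_0$ be a large absolute constant.

**One rectangle.** Consider a submatrix with at most $n'$ rows and $n'$ columns. Suppose each of its rows has at most $d$ observed entries, where $d\ge C_0\log n$ is an integer. We claim that it has an interpolant of cost at most
$$Cd^{1-K/L}(n')^{2/L}\log^{1/L}n. \tag{4.5}$$
If $d\ge n'$, this follows from (4.1). Assume $d<n'$.

Write $M=ATB^\top$, where $T$ is the product of the middle factors, or the identity if $K=2$. Let $\Pi$ project onto the top $d$ left singular vectors of $T$. By (F4), $\|T-\Pi T\|\le\vartheta:=d^{-(K-2)/2}$. We build the interpolant as a sum of three matrices.

The first is $A\Pi TB^\top$. It lies in $\mathcal M_K$ and has rank at most $d$, so on the rectangle it obeys (4.5) by (4.1).

The remainder has entries $\vartheta\langle x_i,y_j\rangle$, for vectors of norm at most one. By the Johnson–Lindenstrauss lemma [JL84], a linear map $\Phi$ into $\mathbb R^d$ preserves all inner products among these vectors within $\sqrt{C_0\log n/d}\le1$. The second matrix has entries $\vartheta\langle\Phi x_i,\Phi y_j\rangle$. It has rank at most $d$ and nuclear norm at most $2\vartheta n'$, so it obeys (4.5) by (F3).

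The entries still to be fitted have magnitude at most $\eta=\vartheta\sqrt{C_0\log n/d}$. Let $G$ be a standard Gaussian matrix with $4d$ columns and one row for each column of the rectangle. Let $J_i$ be the set of columns observed in row $i$. For an $n_1\times n_2$ Gaussian matrix with $n_1\le n_2$, each of the bounds $\sigma_{\min}\ge\sqrt{n_2}-\sqrt{n_1}-x$ and $\sigma_{\max}\le\sqrt{n_2}+\sqrt{n_1}+x$ fails with probability at most $e^{-x^2/2}$ [DS01]. We can therefore fix $G$ with $\|G\|\le4\sqrt{n'}$ and $\sigma_{\min}(G_{J_i})\ge\sqrt d/2$ for all nonempty $J_i$.

The observed residuals of row $i$ are then matched by a vector $Gz_i$ with $\|z_i\|\le2\eta$. These vectors are the rows of the third matrix, which has rank at most $4d$ and Frobenius norm at most $8\eta n'$. It obeys (4.5) by (F3), and (F1) proves the claim.

**Partition.** Put $d_u=2^u\lceil C_0k\log n\rceil$. The *level* of a row or column is the least $u\ge0$ such that it contains at most $d_u$ observed entries. There are $O(\log n)$ levels. At most $2^{1-u}n$ rows, and at most as many columns, have level at least $u$.

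The rectangles
$$\{\text{rows of level }u\}\times\{\text{columns of level}\ge u\},\qquad \{\text{rows of level}>u\}\times\{\text{columns of level }u\}$$
partition the matrix. Apply (4.5) to each, transposing those of the second kind. By (F1), the total cost is at most
$$Cd_0^{1-K/L}n^{2/L}\log^{1/L}n\sum_u2^{u(L-K-2)/L}.$$
Since $L\le K+2$, the sum is $O(\log n)$. ∎

**Theorem 3.1(a).** We have $M\in\mathcal M_K\subseteq\mathcal M_L$, so $S_p(M_I)\le(|I|n)^{1/L}$ for all $I$, and likewise for columns. Lemma 4.1 and $S_p(X)\le S_p(M)$ show that every minimizer is $1$-spread. Apply Proposition 4.3.

**Theorem 3.1(b).** Let $k=\lceil N/n\rceil$, and define $r\ge1$ by $r^{1-1/L}=Ck^{1-K/L}\log^2n$ with $C$ large. Lemma 4.4 gives $S_p(X)\le\Lambda$. For $|I|\le k$, (4.1) gives $S_p(M_I)\le k^{1-K/L}(|I|n)^{1/L}$, and likewise for columns. Every minimizer is therefore $r$-spread, and Proposition 4.3 yields
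$$\mathcal R(X)\le C\,n^{\frac1{L+1}}k^{\frac{L(L-K)}{L^2-1}-1}\log^4n=C\left(\frac{n^{L-1}}{k^{LK-1}}\right)^{\frac1{L^2-1}}\log^4n.$$
The stated bound follows from $k\ge N/n$.

**Theorem 3.1(c).** By (F3) with $q=2$, we have $S_p(M_I)\le r^{1-1/L}(|I|n)^{1/L}$ for all $I$, and likewise for columns. Every minimizer is $r$-spread, and Proposition 4.3 applies. ∎

### 4.3 Block instances and the solution structure

All three lower bounds use the same layout. Let $n$ be large, let $k$ be an integer with $n^{1/(K+2)}\le k\le\sqrt n$, and put $m=\lfloor n/(5k)\rfloor$.

There are $m$ disjoint blocks. Each has $2k$ *background rows*, $2k$ *left columns* and $2k$ *right columns*. The first $k$ left columns and the first $k$ right columns of a block are *active*. There are also $k$ *shared rows*, which belong to no block. The target vanishes on all remaining rows and columns, including row $n$ and column $n$.

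Fix $\delta>0$ and $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$. We call $X$ *framed* if, in every block, its background rows equal $\delta[\alpha I_{2k},\beta I_{2k}]$ on the columns of that block. Define
$$\omega=\delta\sqrt m,\qquad e(X)=(\delta m)^{-p}S_p(X)-2k.$$
Let $X_b^{\rm left},X_b^{\rm right}\in\mathbb R^{k\times2k}$ be the shared rows on the columns of block $b$, and put
$$P_b=\alpha X_b^{\rm left}+\beta X_b^{\rm right},\qquad Q_b=\beta X_b^{\rm left}-\alpha X_b^{\rm right}. \tag{4.6}$$
This is an orthogonal change of columns.

The first lemma shows that rotating the blocks stores data cheaply.

**Lemma 4.5.** Let $y>0$, and let $Y_1,\dots,Y_m\in\mathbb R^{k\times k}$ satisfy $\|Y_b\|\le y$. There is a framed $X$, zero outside the layout, with
$$e(X)\le ky^2/\omega^2,$$
whose shared rows equal $\alpha Y_b$ and $\beta Y_b$ on the active left and right columns of block $b$.

*Proof.* The contraction $Y_b/y$ is the upper left block of an orthogonal matrix $O_b\in\mathbb R^{2k\times2k}$ [Hal50]. Set $X=UV^\top$, where
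$$U=\begin{bmatrix}\delta O_1^\top\\ \vdots\\ \delta O_m^\top\\ y[I_k,0]\end{bmatrix},\qquad V^\top=[\alpha O_1,\beta O_1,\dots,\alpha O_m,\beta O_m].$$
This matrix has the prescribed entries. Moreover, $V^\top V=mI$ and $U^\top U=\omega^2I+y^2\operatorname{diag}(I_k,0)$. So $X$ has $k$ singular values equal to $\delta m$ and $k$ equal to $\delta m\sqrt{1+y^2/\omega^2}$. Now use $(1+x)^{p/2}\le1+x$. ∎

The second lemma describes every framed matrix of nearly minimal cost. Let $g(x)=(1+x)^{p/2}-1$.

**Lemma 4.6.** Let $X$ be framed, and let $\rho_b$ be the number of singular values of $P_b$ that exceed $\omega$. For at least $m/2$ blocks, all three quantities
$$g\Big(\frac{\|P_b\|_F^2}{\omega^2}\Big),\qquad \rho_b\,g(1),\qquad 2^{-p}\sum_{l>\rho_b}\min\Big\{1,\frac{\sigma_l(Q_b)}\omega\Big\}^p \tag{4.7}$$
are at most $2e(X)$.

*Proof.* Discard the rows and columns outside the layout, which cannot increase $S_p$. Replace each shared row by $m$ copies scaled by $1/\sqrt m$, and assign one copy to each block. This preserves the singular values. Lemma 4.2 and the change of columns (4.6) give
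$$e(X)\ge\frac1m\sum_be_b,\qquad e_b=S_p(T_b)-2k,\qquad T_b=\begin{bmatrix}I_{2k}&0\\P_b/\omega&Q_b/\omega\end{bmatrix}.$$
By Markov's inequality, it suffices to show that $e_b$ is at least each quantity in (4.7).

Keeping only the first $2k$ columns of $T_b$ gives $e_b\ge\sum_lg(\sigma_l(P_b)^2/\omega^2)$. The function $g$ is increasing and subadditive, which gives the first two bounds.

For the third, let $\Pi$ project off the top $\rho_b$ left singular vectors of $P_b$. Then $S_p(T_b)\ge S_p(T')$, where
$$T'=\begin{bmatrix}I&0\\\Pi P_b/\omega&\Pi Q_b/\omega\end{bmatrix}=\begin{bmatrix}I&0\\\Pi P_b/\omega&I\end{bmatrix}\begin{bmatrix}I&0\\0&\Pi Q_b/\omega\end{bmatrix}.$$
The first $2k$ rows of $T'$ are orthonormal, so its first $2k$ singular values are at least one. The inverse of the first factor has norm at most two. Hence
$$\sigma_{2k+l}(T')\ge\tfrac12\min\{1,\sigma_l(\Pi Q_b)/\omega\}\ge\tfrac12\min\{1,\sigma_{l+\rho_b}(Q_b)/\omega\}.$$
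Summing the $p$-th powers finishes the proof. ∎

We now specify the sampling distribution. Each instance depends on a sign matrix $H\in\{\pm1\}^{k\times k}$. It designates at most $9k^2m$ *anchor entries*, whose positions do not depend on $H$. It also designates one *test entry* for each block $b$ and each *cell* $(i,j)\in[k]^2$. All these entries are distinct and lie in the layout.

Fix $\zeta\in(0,1)$ and assume $N\ge9kn\log n$. Each anchor has probability $4\log n/N$, and each test entry has probability $\zeta/N$. These masses sum to at most one, and the rest is placed on $(n,n)$. Let $\Omega_b\in\{0,1\}^{k\times k}$ mark the cells whose test entry in block $b$ is observed.

**Lemma 4.7.** There is an absolute constant $\gamma\in(0,1)$ such that, for fixed $\zeta$ and large $n$, some $H$ has the following properties.

(a) If $R$ is within Frobenius distance $k/8$ of a matrix of rank at most $\gamma k$, then $H_{ij}R_{ij}\le1/2$ for at least $k^2/8$ cells.

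(b) With probability at least $1-1/n$, all anchors are observed, every row and column of every $\Omega_b$ has at most $2\zeta k$ ones, and
$$\|H\circ\Omega_b\|\le4\sqrt{2\zeta k},\qquad\|H-H\circ\Omega_b\|\le4\sqrt k\qquad\text{for all }b.$$

*Proof.* Choose $H$ uniformly at random.

For (a), the $k\times k$ matrices of rank at most $d$ have at most $(16ek/d)^{2kd}$ sign patterns in $\{-,0,+\}^{k\times k}$ [SAJ04]. For $d=\lfloor\gamma k\rfloor$ and small $\gamma$, this is at most $e^{k^2/16}$. A fixed pattern differs from $H$ in fewer than $k^2/4$ cells with probability at most $e^{-k^2/8}$. So, except with probability $e^{-k^2/16}$, every $R'$ of rank at most $\gamma k$ has $H_{ij}R'_{ij}\le0$ in at least $k^2/4$ cells. If $\|R-R'\|_F\le k/8$, then $|R_{ij}-R'_{ij}|>1/2$ in at most $k^2/16$ cells. This gives (a).

For (b), some anchor is missed with probability at most $n^{-2}$. The number of draws in a given row or column of $\Omega_b$ is binomial with mean $\zeta k$. It exceeds $2\zeta k$ with probability at most $e^{-\zeta k/3}$.

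The matrices $\Omega_b$ are independent of $H$. If a fixed zero-one matrix $E$ has at most $d$ ones in each row and column, then [BvH16, Corollary 3.12], applied to the symmetric dilation, gives
$$\mathbb P\big(\|H\circ E\|\ge3\sqrt d+x\big)\le2ke^{-cx^2}.$$
Use this with $x=\sqrt d$, for $\Omega_b$ with $d=2\zeta k$ and for its complement with $d=k$. Since $k\ge n^{1/(K+2)}$, the total failure probability is at most $2n^{-2}$ for large $n$. By Markov's inequality, (b) holds for all but a fraction $2/n$ of the matrices $H$. Some $H$ therefore satisfies both parts. ∎

### 4.4 Proof of Theorem 3.2 and Corollary 3.3

Assume first that $N\ge9n^a\log n$. In each case we choose $k\le n^{a-1}$ of order $n^{a-1}$ and work on the event of Lemma 4.7(b). We show that every minimizer has clipped error at least $c$ on at least $mk^2/16$ test entries. The constants $C$ below do not depend on $\zeta$, which is finally fixed small enough in terms of $K$ and $L$. It then follows that
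$$\mathcal R(X)\ge cmk^2/N\ge cn^a/N. \tag{4.8}$$
Put $\mu=2^{-(K-1)/2}$.

**Theorem 3.2(a).**

*Instance.* Take $k=\lfloor n^{1/(K+1)}\rfloor$, $\delta=(4k)^{-(K-2)/2}$ and $\alpha=\beta=1/\sqrt2$. Then $ck^2\le\omega^2\le Ck^2$.

Let $f_0,\dots,f_{2k}$ be an orthonormal basis. In every block, background row $i$ has embedding $f_i$. Left and right columns $j$ have embeddings $(f_j+f_0)/\sqrt2$ and $(f_j-f_0)/\sqrt2$. Every shared row has embedding $f_0$. Each middle factor is $\operatorname{diag}(2^{-1/2},(4k)^{-1/2}I_{2k})$.

The resulting $M\in\mathcal M_K$ is framed. Its shared rows equal $\mu$ on left columns and $-\mu$ on right columns.

The anchors are all entries of the background rows within their own blocks. The test entry for cell $(i,j)$ lies in shared row $i$. It is in left column $j$ if $H_{ij}=1$, and in right column $j$ otherwise. Its target value is therefore $\mu H_{ij}$.

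*Solution structure.* Lemma 4.5 with $Y_b=\sqrt2\mu\,H\circ\Omega_b$ and $y=8\sqrt{\zeta k}$ gives a feasible matrix. Every minimizer $X$ is framed because the anchors are observed, and so
$$e(X)\le64\zeta k^2/\omega^2\le C\zeta.$$
Consider a block provided by Lemma 4.6, with $\zeta$ small. The first quantity in (4.7) gives $\|P_b\|_F^2\le C\zeta\omega^2$, and hence $\rho_b=0$. The third quantity then gives $\|Q_b\|<\omega$ and $\|Q_b\|_F^2\le C\zeta\omega^2$. Thus
$$\|X_b^{\rm left}\|_F^2+\|X_b^{\rm right}\|_F^2\le C\zeta k^2.$$
For small $\zeta$, at least half of the test predictions in this block have magnitude at most $\mu/2$. Their targets are $\pm\mu$, which proves (4.8).

**Theorem 3.2(b).**

*Instance.* Take
$$k=\lfloor\zeta n^{a-1}\rfloor,\qquad\delta=(4k)^{-(K-2)/2},\qquad\beta=\frac\delta{2\sqrt k},\qquad\alpha=\sqrt{1-\beta^2}\ge\frac12.$$
Let $f_1,\dots,f_{2k},f'_1,\dots,f'_k$ be an orthonormal basis. Background row $i$ has embedding $f_i$, and shared row $i$ has embedding $f_i'$. Left column $j$ has embedding $\alpha f_j$. Right column $j$ has embedding $\beta f_j+(\beta/\delta)\sum_iH_{ij}f_i'$ if it is active, and $\beta f_j$ otherwise. All these vectors have norm at most one. Each middle factor is $(4k)^{-1/2}I_{3k}$.

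The resulting $M\in\mathcal M_K$ is framed. Its shared rows vanish on the left columns and equal $\beta H$ on the active right columns of each block.

The anchors are those of part (a), together with the shared rows on all active right columns. The test entry for cell $(i,j)$ lies in shared row $i$ and left column $j$. Its target value is zero.

*A feasible matrix.* Apply Lemma 4.5 with $Y_b=H-H\circ\Omega_b$ and $y=4\sqrt k$. Then add the matrix $\Delta$ that equals $\beta H\circ\Omega_b$ on the shared rows and active right columns of block $b$, and is zero elsewhere. The sum fits all observations.

The matrix $\Delta$ has rank at most $k$, and $\|\Delta\|_F^2\le2\zeta\beta^2k^2m$. Put $\nu=1/(2\sqrt m)$, so that $\nu\omega=\beta\sqrt k$. By (F1) and (F3), every minimizer satisfies
$$e(X)\le16k^2/\omega^2+(2\zeta)^{1/L}k\nu^p.$$
Since $(a-1)(K-1/L)=1-1/L$,
$$\frac{k}{\omega^2\nu^p}\le\frac{Ck^{K-1}}{m^{1-1/L}}\le\frac{Ck^{K-1/L}}{n^{1-1/L}}\le C\zeta.$$
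Therefore $e(X)\le C\zeta^{1/L}k\nu^p$.

*Solution structure.* Consider a block provided by Lemma 4.6, and put $h=\lfloor\gamma k\rfloor+1$. For small $\zeta$, the second quantity in (4.7) gives $\rho_b\le\gamma k/2$. The third then gives
$$\frac{\gamma k}2\min\{1,\sigma_h(Q_b)/\omega\}^p\le C\zeta^{1/L}k\nu^p.$$
Decreasing $\zeta$ if necessary, we obtain $\sigma_h(Q_b)\le\nu\omega/16=\beta\sqrt k/16$.

Let $Z_b$ be the matrix of test predictions in the block. The shared rows on the active right columns are anchors, so the first $k$ columns of $Q_b$ equal $\beta(Z_b-\alpha H)$. Hence $R=H-Z_b/\alpha$ has $\sigma_h(R)\le\sqrt k/8$. It is thus within Frobenius distance $k/8$ of a matrix of rank at most $\gamma k$.

By Lemma 4.7(a), at least $k^2/8$ cells satisfy $H_{ij}(Z_b)_{ij}\ge\alpha/2\ge1/4$. Their targets are zero, which proves (4.8).

**Theorem 3.2(c).**

*Instance.* Take $k=\lfloor n^{1/3}\rfloor$, $\delta=\sqrt2\mu$ and $\alpha=\beta=1/\sqrt2$. Use the embeddings of part (a), with $f_1,\dots,f_{2k}$ all replaced by $f_1$, and with middle factors $I_2/\sqrt2$. Then $M\in\mathcal M_K$ has rank two. Its background rows equal $\mu$ throughout the layout, and its shared rows are as in part (a).

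Keep the test entries of part (a). The only anchors in background row $j$ of a block are its entries in left and right columns $j$ of that block.

*Solution structure.* Lemma 4.5, with the same choice of $Y_b$ and $y$ as in part (a), again gives a feasible matrix. So every minimizer has $\|X\|_*\le v+C\zeta k^2$, where $v=2km\delta\le n$.

Make the change of columns (4.6), and put $P=[P_1,\dots,P_m]$ and $Q=[Q_1,\dots,Q_m]$. On the layout, $X$ takes the form
$$\begin{bmatrix}G&*\\P&Q\end{bmatrix},\qquad\|G\|_*\ge\operatorname{tr}G=v.$$
Lemma 4.2 with $p=1$ gives $\|X\|_*\ge v+\|Q\|_*$. We also have $\|X\|_*^2\ge v^2+\|P\|_*^2$. This follows by duality, because stacking two contractions with weights $\cos\phi$ and $\sin\phi$ gives a contraction. Since $k^3\le n$, we obtain
$$\|Q\|_F^2\le C\zeta kn,\qquad\sum_{l>\gamma k}\sigma_l(P)^2\le\frac{\|P\|_*^2}{\gamma k}\le C\zeta kn.$$

The test prediction for cell $(i,j)$ of block $b$ is $((P_b)_{ij}+H_{ij}(Q_b)_{ij})/\sqrt2$. Let $R_b$ be the matrix of these predictions divided by $\mu$. The squared Frobenius distances from the $R_b$ to the matrices of rank at most $\gamma k$ sum to at most $C\zeta k^2m$. For small $\zeta$, Lemma 4.7(a) therefore applies to at least half of the blocks. Each of them has at least $k^2/8$ test entries with clipped error at least $\mu/2$, which proves (4.8).

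**Smaller sample sizes.** If $N<9n^a\log n$, let $n'<n$ be the largest integer with $9(n')^a\log n'\le N$. Take the instance of size $n'$ and pad it with zeros. By (F2), a minimizer of the padded problem restricts to a minimizer of the smaller one. Hence (4.8) gives $\mathcal R(X)\ge c/\log n'$ on the event of Lemma 4.7(b) for that instance.

It remains to reduce the failure probability from $1/n'$ to $1/n$. We distinguish two ranges.

Suppose first that $N\ge\log^{8(K+2)}n$. Choose instead the largest $n'$ with $9(n')^a\log n\le N$, and give each anchor probability $4\log n/N$. Since $a\le3/2$, we have $n'\ge\log^{2(K+2)}n$ for large $n$, and so $k\ge\log^2n$. The proof of Lemma 4.7 then has total failure probability at most $2n^{-2}$, as before. Now (4.8) gives $\mathcal R(X)\ge c(n')^a/N\ge c/\log n$ with probability at least $1-1/n$.

Suppose next that $N<\log^{8(K+2)}n$, so that $N\le n/2$ for large $n$. Take a rank-two target in $\mathcal M_K$ with all entries $\pm\mu$, built from the embeddings of part (c), and let $\mathcal D$ be uniform. Every minimizer vanishes on unobserved rows. Indeed, the proof of Lemma 4.1 shows that zeroing a nonzero row strictly decreases $S_p$. At least half of the rows are unobserved, so $\mathcal R(X)\ge\mu^2/2$. ∎

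**Proof of Corollary 3.3.** Above each exponent in Theorem 3.1(a) and (b), the expected risk is polynomially small, since the failure event contributes at most $4/n$. Below each exponent in Theorem 3.2, it is at least $c/\log n$. This gives all the stated values and bounds on $\kappa$. The strict inequality follows from $(L-1)(K+1)-(LK-1)=L-K>0$. ∎
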